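\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\hit}{hit}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remarks}

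\title{Slow Feature Analysis on a Single Trajectory: Consistency in the Plane
and the Overfitting Threshold in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slow Feature Analysis (SFA) minimizes the mean squared time derivative of a function of a recorded signal. Its theory replaces time averages by ensemble averages. This yields a Neumann eigenvalue problem, which is singular in open space. The ergodic theorem justifies the replacement for a fixed function, but not for a function chosen from an unrestricted space after the data have been seen.

We show that the dimension $d$ of the state space decides the matter. For $d\le2$ the self-crossings of the path prevent overfitting. For every locally non-degenerate ergodic signal, SFA over functions of bounded amplitude is consistent without any bound on their derivatives. The sources may be dependent and the problem may be singular. Under a crossing condition the amplitude bound can be dropped too, and every eigenvalue converges. For $d\ge3$ unrestricted SFA returns cosines in time. For mixing signals of duration $T$ and bounded functions with Lipschitz constant $\Lambda$ we find the sharp threshold: SFA is consistent if $\Lambda^{d-2}/T\to0$, and its delta values tend to zero if $\Lambda^{d-2}/T\to\infty$.

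In particular, unregularized SFA on one recording of two nonlinearly mixed Gaussian sources converges almost surely to the Hermite solutions. The same theorem shows that the metric graph traced by an equidistributed geodesic on a closed surface has eigenvalues converging to half of the Laplace eigenvalues.
\end{abstract}

\section{Introduction}
Slow Feature Analysis \cite{WS02} receives a recording $x(t)$, $0\le t\le T$, and looks for functions $g$ whose outputs $g(x(t))$ change slowly. Two exact theories describe the outcome for an unrestricted function space, and they disagree. The theory of \emph{free responses} \cite{W03} treats the output as an arbitrary function of time. It finds the cosines $\cos(k\pi t/T)$, which say nothing about the input. The \emph{ensemble theory} \cite{FSW07,SW08,SZW14} first passes from time averages to ensemble averages and finds the eigenfunctions of a differential operator on the state space. The analysis of place cell models and of nonlinear blind source separation rests on the second theory. Richthofer and Wiskott \cite{RW20} extend it to singular problems with independent sources and leave singular problems with dependent sources to future work.

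These papers pass to the ensemble by an appeal to ergodicity. That amounts to letting $T\to\infty$ before the function space is enlarged. The purpose of this work is to determine when the ensemble theory also describes a long but finite recording on which the function space is already unrestricted. We allow dependent sources and singular problems throughout.

After setting up both problems, we give in Section~\ref{sec:limit} a criterion for the absence of overfitting. In Section~\ref{sec:plane} we verify it for bounded functions in dimension $d\le2$. Section~\ref{sec:spectrum} removes the last bound and treats Gaussian signals and geodesics. Section~\ref{sec:high} shows that for $d\ge3$ the transition between the two theories takes place at Lipschitz constants of order $T^{1/(d-2)}$. The tools that we quote are stated in Appendix~\ref{app:tools}.

\subsection{SFA on a Recording}
The state space $M\subset\R^n$ is a smooth embedded submanifold of dimension $d$ without boundary. It need not be closed or bounded. For instance, it may be an open box, or the image of $\R^d$ under a nonlinear mixing map. The signal $x(t)$, $t\in\R$, is a stationary ergodic process with $C^1$ paths in $M$, and $P$ is its law on $C^1(\R,M)$. The duration $T$ runs through the positive integers. For a locally Lipschitz $g\colon M\to\R$ with \emph{output} $y(t)=g(x(t))$ put
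\[
\norm{g}_T^2=\frac1T\int_0^T y^2\,dt,\qquad \cE_T(g)=\frac1T\int_0^T\dot y^2\,dt .
\]
The inner product belonging to $\norm{\cdot}_T$ is $\av{\cdot,\cdot}_T$. The energy $\cE_T(g)$ is known as the \emph{delta value} of $g$.

\begin{definition}[SFA problem of a recording]
Let $B,\Lambda\in(0,\infty]$. A tuple $g=(g_1,\dots,g_m)$ of locally Lipschitz functions is \emph{admissible} if $1,g_1,\dots,g_m$ are orthonormal for $\av{\cdot,\cdot}_T$, and each $g_i$ is bounded by $B$ and is $\Lambda$-Lipschitz for the distance of $\R^n$. An infinite bound imposes no condition. The optimal value is
\[
S_m(T;B,\Lambda)=\inf_{g\text{ admissible}}\ \sum_{i=1}^m\cE_T(g_i).
\]
\end{definition}

The closure in $H^1(0,T)$ of the space of all outputs embeds compactly into $L^2(0,T)$. Hence the unrestricted problem has eigenvalues $0=\lambda_0(T)<\lambda_1(T)\le\dots$, and $S_m(T;\infty,\infty)=\lambda_1(T)+\dots+\lambda_m(T)$.

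\subsection{The Ensemble Problem}
Let $\mu$ be the law of $x(0)$. In local coordinates $s$, let $p(s)$ be its density and let $K(s)=\E[\dot s\dot s^{\top}\mid s]$. We always assume the following.
\begin{itemize}
\item[(A1)] In every chart $p$ and $K$ are continuous, $p$ is positive and $K$ is positive definite. Moreover $\dot x(0)\ne0$ almost surely.
\item[(A2)] Every point has a coordinate neighborhood $U$ for which there are a non-empty bounded open set $V\subset\R^d$ and $c>0$ with
\[
\int_0^1\E\,F\big(x(0),x(\theta\delta)\big)\,d\theta\ \ge\ c\int_U\int_V F(s,s+\delta v)\,dv\,ds
\]
for all small $\delta>0$ and all Borel functions $F\ge0$.
\end{itemize}
Condition (A2) says that short displacements fill an open set of directions. Both conditions are local, so $p$ and $K$ may vanish or blow up at the boundary or at infinity.

Our main example is a \emph{Gaussian signal} $x=\psi(s)$. By this we mean that $\psi\colon\R^d\to\R^n$ is a smooth embedding and that $s$ is a centered stationary Gaussian process with $C^1$ paths, whose spectral measure has a density that is positive definite on a set of positive measure. Appendix~\ref{app:gauss} checks the assumptions for such signals.

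\begin{definition}[ensemble problem]
Let
\[
\cE(f)=\int_M\nabla f\cdot K\nabla f\,d\mu,\qquad
\cF=\{f\in L^2(\mu)\cap H^1_{\rm loc}(M):\cE(f)<\infty\}.
\]
The operator of this closed form is $\cD=-p^{-1}\operatorname{div}(pK\nabla)$ with Neumann boundary conditions. Let $\lambda_1\le\lambda_2\le\dots$ be its min-max values on the functions of mean zero, and put $S_m=\lambda_1+\dots+\lambda_m$.
\end{definition}

For $d=1$ this is the Sturm-Liouville problem with zero potential of \cite{RW20}. We do not assume that the spectrum is discrete. In any case $S_m$ is the infimum of $\sum_i\cE(f_i)$ over orthonormal systems $1,f_1,\dots,f_m$. If $\lambda_m<\lambda_{m+1}$, then $\lambda_1,\dots,\lambda_m$ have orthonormal eigenfunctions $\varphi_1,\dots,\varphi_m$, whose span we call $\Phi_m$. Norms and inner products without index refer to $L^2(\mu)$.

Bounded smooth functions are dense in $\cF$, by the Meyers-Serrin argument followed by a smooth truncation. Fix a countable dense $\mathbb{Q}$-vector space $\cC\ni1$ of such functions. We call a path \emph{typical} if
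\begin{itemize}
\item the law of $x(t+\cdot)$, with $t$ uniform in $[0,T]$, converges weakly to $P$, and
\item $\cE_T(u)\to\cE(u)$ and $\norm{\varphi_k-u}_T\to\norm{\varphi_k-u}$ for all $u\in\cC$ and all $\varphi_k$.
\end{itemize}
By Birkhoff's theorem almost every path is typical. Our statements about typical paths use no further consequence of ergodicity.

\section{Overfitting and Limit Processes}\label{sec:limit}
For a fixed finite-dimensional function space the ergodic theorem suffices to pass to the limit $T\to\infty$; see \cite{SW24} for finite state spaces. With large function spaces it is customary to regularize. Kernel SFA is stabilized in this way in \cite{BGNO12}. Pillaud-Vivien and Bach \cite{PB23} prove consistency of a related kernel estimator for $N$ independent samples, with a penalty much larger than $N^{-1/2}$.

A uniform law of large numbers is not available in our setting. If $d\ge2$, the truncated distance to the recorded curve is a bounded $1$-Lipschitz function with $\cE_T=0$, while its gradient has length one almost everywhere below the truncation level. So we compare the two problems only near their minima. One inequality is easy.

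\begin{lem}[the ensemble value is attained asymptotically]\label{lem:upper}
For all $m$ and $\epsilon>0$ there is $B<\infty$ such that $\limsup_T S_m(T;B,\infty)<S_m+\epsilon$ for every typical path. If $\cC$ consists of Lipschitz functions, this also holds with a finite $\Lambda$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Choose $u_1,\dots,u_m\in\cC$ such that Gram-Schmidt orthonormalization of $1,u_1,\dots,u_m$ in $L^2(\mu)$ gives total energy below $S_m+\epsilon$. Orthonormalize with $\av{\cdot,\cdot}_T$ instead. On a typical path the coefficients and the energies converge to their ensemble values.
\end{proof}

The next quantity measures the failure of the opposite inequality. It controls the solutions as well.

\begin{definition}[overfit and consistency]
The \emph{overfit} is\footnote{The supremum can be taken over outputs in $H^1(0,T)^m$ subject to Borel constraints, so it is universally measurable. The same applies to similar quantities below.}
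\[
O_m(T;B,\Lambda)=\sup_{g\text{ admissible}}
\Big(S_m+(\lambda_{m+1}-\lambda_m)\sum_i\dist_T(g_i,\Phi_m)^2-\sum_i\cE_T(g_i)\Big)_+ .
\]
Here $\dist_T$ refers to $\norm{\cdot}_T$, the middle term is omitted if $\lambda_m=\lambda_{m+1}$, and $\sup\emptyset=0$. SFA with bounds $(B,\Lambda_T)$ is \emph{consistent} if $O_m(T;B,\Lambda_T)\to0$ for every $m$.
\end{definition}

Suppose that SFA is consistent and that $g^T$ is admissible with total energy at most $S_m+\epsilon$. Then
\begin{equation}\label{eq:meaning}
\liminf_T\sum_i\cE_T(g_i^T)\ge S_m,\qquad
\limsup_T\sum_i\dist_T(g^T_i,\Phi_m)^2\le\frac{\epsilon}{\lambda_{m+1}-\lambda_m},
\end{equation}
the latter if $\lambda_m<\lambda_{m+1}$. By Lemma~\ref{lem:upper} this applies to the SFA solutions with arbitrarily small $\epsilon$, provided the bounds are large enough. So consistency means that the ensemble theory predicts both the delta values and the outputs.

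Fix a typical path. Let $g^T\colon M\to\R^m$ be given along some sequence $T\to\infty$, with $\norm{g_i^T}_T$ and $\cE_T(g_i^T)$ bounded. Extend the outputs $y^T$ continuously by constants outside $[0,T]$. Let $Q_T$ be the law of
\[
\big(x(t+\cdot),\,y^T(t+\cdot)\big)\in C^1(\R,M)\times C(\R,\R^m),\qquad t\text{ uniform in }[0,T].
\]
The first marginals converge. The second component has bounded mean square norm in $H^1(-\ell,\ell)$ for each $\ell$. By the Arzel\`a-Ascoli theorem the $Q_T$ are therefore tight. We call a pair $(X,Y)$ whose law $Q$ is a subsequential limit a \emph{limit process}. It is stationary, and $X$ has law $P$. We call it \emph{instantaneous} if $Y(0)=f(X(0))$ almost surely for some Borel function $f$.

Every output is an instantaneous function of the input, but this property can be lost in the limit. For bounded outputs, the following lemma shows that overfitting can arise in no other way. It follows the scheme of compactness and lower semicontinuity that is used for graph Laplacians in \cite{GS18}. Its use of difference quotients goes back to \cite{BBM01}.

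\begin{lem}[criterion for consistency]\label{lem:crit}
Fix a typical path, a sequence $T\to\infty$ and bounds $(B,\Lambda_T)$. Assume that for all admissible $g^T$ of bounded energy, given along any subsequence,
\begin{enumerate}
\item every limit process is instantaneous, and
\item the functions $\abs{y^T}^2$ are uniformly integrable for the measures $dt/T$ on $[0,T]$.
\end{enumerate}
Then SFA is consistent along the sequence.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Suppose that admissible $g^T$ witness $O_m>\epsilon$ along a subsequence. Their energies are bounded, because $\dist_T(g_i^T,\Phi_m)\le1$. We may assume that $\cE_T(g_i^T)\to e_i$ and $Q_T\to Q$, with $Y(0)=f(X(0))$.

By uniform integrability, $1,f_1,\dots,f_m$ are orthonormal and $\av{g_i^T,u}_T\to\av{f_i,u}$ for $u\in\cC$. Approximating $\varphi_k$ by elements of $\cC$ gives $\av{g_i^T,\varphi_k}_T\to\av{f_i,\varphi_k}$ and $\av{\varphi_k,\varphi_l}_T\to\delta_{kl}$. Hence $\dist_T(g_i^T,\Phi_m)\to\dist(f_i,\Phi_m)$.

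We claim that $f_i\in\cF$ and $\cE(f_i)\le e_i$. By Cauchy-Schwarz, the time average of $\abs{y_i^T(t+\delta)-y_i^T(t)}^2$ is at most $\delta^2\cE_T(g_i^T)$. Weak convergence and stationarity give
\begin{equation}\label{eq:diffq}
\E\,\abs{f_i(x(\delta))-f_i(x(0))}^2\le\delta^2e_i\qquad\text{for all }\delta>0 .
\end{equation}
By (A2) the functions $(f_i(s+\delta v)-f_i(s))/\delta$ are bounded in $L^2(U\times V)$. They converge to $v\cdot\nabla f_i(s)$ as distributions, so this limit lies in $L^2(U\times V)$. Integrating it against $\chi\in C_c^\infty(V)$, with $\int v\chi(v)\,dv$ equal to a coordinate vector, we obtain $f_i\in H^1_{\rm loc}$.

For compactly supported $u\in H^1$ we have
\[
u(x(\delta))-u(x(0))=\int_0^\delta du(\dot x(t))\,dt\qquad\text{in }L^2(P).
\]
Indeed, this is true for smooth $u$, and $\E\abs{du(\dot x(t))}^2=\cE(u)$. Time shifts act strongly continuously on $L^2(P)$, so the difference quotients of $u$ converge to $du(\dot x(0))$ in $L^2(P)$. Take for $u$ the product of $f_i$ and a cutoff function that equals one near a large compact set. It follows that the difference quotients of $f_i$ converge to $df_i(\dot x(0))$ in probability. Fatou's lemma and \eqref{eq:diffq} prove the claim.

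Thus $\sum_ie_i\ge S_m$. If $\lambda_m<\lambda_{m+1}$, put $a_k=\sum_i\av{f_i,\varphi_k}^2\le1$. The spectral theorem gives
\[
\sum_ie_i\ \ge\ \sum_{k\le m}\big(\lambda_ka_k+\lambda_{m+1}(1-a_k)\big)
\ \ge\ S_m+(\lambda_{m+1}-\lambda_m)\sum_{k\le m}(1-a_k).
\]
The last sum equals $\sum_i\dist(f_i,\Phi_m)^2$. In both cases this contradicts the choice of $g^T$.
\end{proof}

\section{Consistency in Dimension One and Two}\label{sec:plane}
An output must take the same value whenever the path returns to a point. In the plane such returns occur at crossings, and a crossing survives small perturbations of the path. Connectedness is known to play a central role in homogenization on thin periodic networks \cite{Z96}. Here the network is random and has no periodic structure, but its crossings still determine the limit.

\begin{thm}[consistency without a bound on the derivative]\label{thm:plane}
Let $d\le2$ and $B<\infty$. Then SFA with bounds $(B,\infty)$ is consistent on every typical path, and hence almost surely.
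\end{thm}
\begin{rmk}
No mixing is needed, $\cD$ may have essential spectrum, and the number $n$ of sensors plays no role. The convergence in \eqref{eq:meaning} is measured along the recording, since the objective does not depend on the values of $g$ elsewhere.
\end{rmk}

Bounded outputs are uniformly square integrable. So Theorem~\ref{thm:plane} follows from Lemma~\ref{lem:crit} and the next lemma, which does not use the amplitude bound.

\begin{lem}[crossings make the limit instantaneous]\label{lem:cross}
If $d\le2$, every limit process of a typical path is instantaneous.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Let $Q_T\to Q$. We first show that for $(\gamma_1,\eta_1),(\gamma_2,\eta_2)\in\supp Q$,
\begin{equation}\label{eq:agree}
\gamma_1(0)=\gamma_2(0)=z,\quad \dot\gamma_1(0),\dot\gamma_2(0)\text{ span }T_zM
\quad\Longrightarrow\quad\eta_1(0)=\eta_2(0).
\end{equation}
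Every neighborhood of a point of $\supp Q$ has $Q_T$-measure bounded below for large $T$. Hence there are times $t_1^T,t_2^T\in[1,T-1]$ such that the shift of $(x,y^T)$ by $t_j^T$ converges to $(\gamma_j,\eta_j)$. In a chart, the map $(u_1,u_2)\mapsto\gamma_1(u_1)-\gamma_2(u_2)$ vanishes at the origin and is a submersion there. Such a zero persists under $C^1$-small perturbations. So there are $u_j^T\to0$ with $x(t_1^T+u_1^T)=x(t_2^T+u_2^T)$. The outputs agree at these two times, and \eqref{eq:agree} follows in the limit.

For $\mu$-almost every $z$, the conditional law of $(X,Y)$ given $X(0)=z$ is carried by
\[
\Sigma_z=\{(\gamma,\eta)\in\supp Q:\ \gamma(0)=z,\ \dot\gamma(0)\ne0\}.
\]
As $K(z)$ is positive definite, $\Sigma_z$ contains two elements whose velocities span $T_zM$. For $d=1$ they may coincide. By \eqref{eq:agree} they share the value $\eta(0)$. Any other non-zero velocity spans $T_zM$ together with one of these two. Hence $\eta(0)$ is constant on $\Sigma_z$, and the conditional law of $Y(0)$ is a point mass.
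\end{proof}

\section{Convergence of the Spectrum without Bounds}\label{sec:spectrum}
Suppose that a regular planar recording has finitely many self-intersections, all transversal. Then it is a metric graph with travel times as edge lengths, and the $\lambda_k(T)$ are the eigenvalues of its Laplacian with Kirchhoff conditions. Continuum limits of metric graphs have been proved for square lattices \cite{ENT22}. Holden and Vasil \cite{HV23} derive a limit operator for general dense networks by a formal expansion, which gives the Laplacian divided by $d$ in the isotropic case. We know of no earlier convergence theorem for the graph traced by one trajectory.

By Lemmas~\ref{lem:crit} and~\ref{lem:cross}, the only remaining obstacle is an output that concentrates on a vanishing fraction of the time. Discreteness of the spectrum of $\cD$ is a property of $p$ and $K$, and it is studied as such in \cite{RW20}. In contrast, these coefficients do not determine whether concentration occurs.

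\begin{example}[rare slow stretches]\label{ex:slow}
Let $\gamma$ be a unit speed geodesic with Liouville distribution on a closed hyperbolic surface. Let $\sigma(t)\in(0,1]$ be an independent stationary speed profile made of independent blocks. With probability $2^{-k}$, $k\ge1$, a block has duration $k+2$. It keeps speed $1$ for half a time unit, drops continuously to $\epsilon_k$, stays there for time $k$ and returns to $1$. The signal $x(t)=\gamma(\int_0^t\sigma)$ is stationary, and it is ergodic by the random ergodic theorem \cite{K51}. It satisfies (A1) and (A2), and it has the same $p$ and $K$ as a geodesic of constant speed.

Choose $T_k\uparrow\infty$ so that a block of type $k$ lies in $[0,T_k]$ with probability at least $1-2^{-k}$. This choice does not involve the $\epsilon_k$. A geodesic that is not closed crosses itself only countably often, so by stationarity $\gamma(0)$ is almost surely not a multiple point. Choose $\epsilon_k$ so that $\gamma([0,k\epsilon_k])$ contains a multiple point of $\gamma|_{[-T_{k+1},T_{k+1}]}$ with probability at most $2^{-k}$. By independence and Borel-Cantelli, for large $k$ and $T_k\le T\le T_{k+1}$ the recording has a stretch of duration $k$ without multiple points. Every smooth function supported inside this stretch is an output. Hence $\lambda_m(T)\le((m+1)\pi/k)^2\to0$ almost surely, although $\lambda_m>0$.
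\end{example}

We therefore ask that short arcs are met often enough by the rest of the path.

\begin{definition}[crossing condition]
Let $1/\tau$ be a positive integer, and let $J_t$ be the interval $[i\tau,(i+1)\tau]$ with $i=\lfloor t/\tau\rfloor$. For $0\le t<T$ put
\[
w_T^\tau(t)=\frac{T}{\#\{j\in\{0,\dots,T-1\}:\ x([j,j+1])\cap x(J_t)\ne\emptyset\}} .
\]
A path satisfies the \emph{crossing condition} if, for each such $\tau$, the functions $w^\tau_T$ are uniformly integrable for the measures $dt/T$.
\end{definition}

The denominator is at least one, so only large $T$ matter.

\begin{thm}[convergence of the unrestricted problem]\label{thm:spectrum}
Let $d\le2$. On a typical path that satisfies the crossing condition, SFA with bounds $(\infty,\infty)$ is consistent and
\[
\lambda_k(T)\to\lambda_k\qquad\text{for every }k .
\]
If such a path exists, the spectrum of $\cD$ is discrete.
\end{thm}
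\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Let $\norm{g}_T^2+\cE_T(g)\le1$. Since $\max_{[j,j+1]}y^2\le2\int_j^{j+1}(y^2+\dot y^2)$, these maxima sum to at most $2T$. Whenever $x([j,j+1])$ meets $x(J_t)$, we have $\min_{J_t}y^2\le\max_{[j,j+1]}y^2$. Averaging over these $j$ gives $\min_{J_t}y^2\le2w_T^\tau(t)$. Therefore $y(t)^2\le4w_T^\tau(t)+2\tau\int_{J_t}\dot y^2$, and for measurable $E\subset[0,T]$,
\begin{equation}\label{eq:ui}
\frac1T\int_Ey^2\,dt\ \le\ \frac4T\int_Ew_T^\tau\,dt+2\tau^2 .
\end{equation}
Take $E=\{\abs{y}>A\}$, which has measure at most $T/A^2$. Given $\epsilon>0$, choose first $\tau$ and then $A$ so that the right side is at most $\epsilon$ for all $T$ and $g$. This is the uniform integrability required in Lemma~\ref{lem:crit}, so Lemma~\ref{lem:cross} gives consistency. With Lemma~\ref{lem:upper} we get $S_m(T;\infty,\infty)\to S_m$ for every $m$, and thus $\lambda_k(T)\to\lambda_k$.

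Now apply \eqref{eq:ui} to a fixed $u\in\cC$ with $\norm{u}^2+\cE(u)<1$ and let $T\to\infty$. We obtain $\int(\abs{u}-A)_+^2\,d\mu\le\epsilon$. By density the unit ball of $\cF$ is uniformly square integrable. By Rellich's theorem on compact subsets it is then relatively compact in $L^2(\mu)$.
\end{proof}

For a compact set $A\subset M$ let $\hit(A)=\Prob\big(x([0,1])\cap A\ne\emptyset\big)$.

\begin{thm}[signals that satisfy the crossing condition]\label{thm:examples}
Let $d\le2$. The crossing condition holds almost surely in each of the following cases.
\begin{enumerate}
\item $M$ is compact, and there are constants $c,C>0$ such that almost surely $c\le\abs{\dot x}\le C$ and $\dot x$ is $C$-Lipschitz. Here it holds for every typical path in $\supp P$.
\item The $\beta$-mixing coefficients decay faster than every power, and for each $\tau$ there is $r>1$ with $\E\big[\hit(x([0,\tau]))^{-r}\big]<\infty$.
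\item The signal is Gaussian and $\sum_{j\in\mathbb{Z}}\norm{\Cov(Z(0),Z(j))}<\infty$, where $Z=(s,\dot s)$.
\end{enumerate}
\end{thm}

We draw two consequences before giving the proof.

\begin{corr}[source separation from one recording]\label{cor:bss}
In Case~3 let $s$ consist of two independent sources with unit variance, and put $K_\alpha=\E\dot s_\alpha^2$. Then almost surely the eigenvalues of unrestricted SFA converge to the numbers $i_1K_1+i_2K_2$ with integers $i_\alpha\ge0$, taken in increasing order. If $K_1<K_2<2K_1$, the two slowest outputs converge in $\norm{\cdot}_T$ to $s_1$ and $s_2$, up to signs.
\end{corr}
\begin{proof}[Proof of Corollary~\ref{cor:bss}]
Here $\cD=-\sum_\alpha K_\alpha(\partial_\alpha^2-s_\alpha\partial_\alpha)$. Its eigenfunctions are the products of Hermite polynomials, with the stated eigenvalues. Use Theorem~\ref{thm:spectrum}, and use \eqref{eq:meaning} for $m=1,2$. The latter applies to the eigenfunctions of the recording, because they are $H^1$-limits of admissible outputs.
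\end{proof}

\begin{corr}[spectrum of a long geodesic]\label{cor:geo}
Let $\gamma$ be a unit speed geodesic on a closed connected Riemannian surface, and let its tangent vectors equidistribute with respect to Liouville measure. Then the $k$th Kirchhoff eigenvalue of the metric graph $\gamma([0,T])$ converges to half of the $k$th Laplace-Beltrami eigenvalue.
\end{corr}
\begin{proof}[Proof of Corollary~\ref{cor:geo}]
Let $P$ be the law of a geodesic with Liouville distribution. Then $\mu$ is the normalized area and $K$ is half of the inverse metric, so $\cD=-\frac12\Delta$. For uniform $\theta\in[0,1]$, the point $x(\theta\delta)$ has conditional density at least $c\delta^{-2}$ on the disc of radius $\delta$ around $x(0)$. This gives (A2). The path $\gamma$ is typical and lies in $\supp P$, so Case~1 and Theorem~\ref{thm:spectrum} apply.

As $\gamma$ is not closed, it has finitely many self-intersections on $[0,T]$, all transversal. Piecewise linear continuous functions on the graph are therefore Lipschitz for the ambient distance, and they extend to $M$. So the closure of the outputs is the space $H^1$ of the graph, which is the form domain of the Kirchhoff Laplacian.
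\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
Fix $\tau$. An \emph{arc} is a set of the form $x(J_t)$.

\emph{Case 1.} The set $\supp P$ is shift invariant, and it is compact by the Arzel\`a-Ascoli theorem. For almost every $z$ and every covector $\xi$ it contains a path through $z$ whose velocity $v$ there satisfies $\xi(v)^2\ge\xi\cdot K(z)\xi$. By compactness and continuity of $K$ this holds for every $z$. So for each $\gamma\in\supp P$ there is $\tilde\gamma\in\supp P$ with $\tilde\gamma(1/2)=\gamma(\tau/2)$, such that the two velocities span the tangent space.

As in Lemma~\ref{lem:cross}, there are neighborhoods $\mathcal U$ of $\gamma$ and $\tilde{\mathcal U}$ of $\tilde\gamma$ such that every path of $\mathcal U$ on $[0,\tau]$ meets every path of $\tilde{\mathcal U}$ on $[0,1]$. Finitely many $\mathcal U$ cover $\supp P$, and the corresponding $\tilde{\mathcal U}$ have probability greater than some $c_0>0$. For large $T$, a typical path has $x(t+\cdot)\in\tilde{\mathcal U}$ for a set of $t\in[0,T-1]$ of measure at least $c_0T$. Hence $w_T^\tau\le2/c_0$.

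\emph{Case 2.} By Borel-Cantelli, for large $T$ all arcs $\gamma$ of the recording satisfy $\hit(\gamma)\ge T^{-1/r}$. Put $b=\lceil T^a\rceil$ with $0<a<1-1/r$. Fix an arc $\gamma$ with times in $[i,i+1]$, and split the indices $j<T$ with $\abs{j-i}\ge b$ into residue classes modulo $b$. Each class has at least $T/b-3$ elements. By Berbee's lemma, $\gamma$ and the pieces $x|_{[j,j+1]}$ of one class agree with independent copies, except with probability $T\beta(b-1)$. For independent copies with $\hit(\gamma)\ge T^{-1/r}$, Chernoff's bound shows that at least $\hit(\gamma)T/(3b)$ pieces meet $\gamma$, except with probability $\exp(-cT^{1-a-1/r})$. These probabilities are summable over arcs, classes and $T$. So eventually $w_T^\tau(t)\le3/\hit(x(J_t))$ for all $t$, and Birkhoff's theorem gives uniform integrability.

\emph{Case 3.} We work in the coordinates $s$, normalized by $\Cov s(0)=\mathbf I$. Let
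\[
W=\max_\gamma\ \sup_{I\ni0}\ \frac{\abs{I}}{\#\{j\in I:\ s([j,j+1])\cap\gamma\ne\emptyset\}},
\]
where $\gamma$ runs over the arcs with times in $[0,1]$ and $I$ over finite intervals of integers. Then $w_T^\tau(t)$ is at most the value of $W$ on the path shifted by $\lfloor t\rfloor$. By Birkhoff's theorem it suffices to prove $\E W<\infty$. The idea is that staying far out for a time $\tau$ is much less likely than passing there.

\emph{Step 1: remote or tiny arcs are rare.} The vector $(s(0),s(\tau))$ is non-degenerate, so its covariance has norm $1+\kappa$ with $\kappa<1$. Fix $\epsilon\in(0,\frac14)$ with $1+4\epsilon<2/(1+\kappa)$. For large $R$ put
\[
\rho=e^{-\epsilon R^2/16},\qquad q=e^{-(1+2\epsilon)R^2/2},\qquad w=e^{(1+3\epsilon)R^2/2}.
\]
Call an event \emph{negligible} if its probability is $O(e^{-(1+4\epsilon)R^2/2})$. For $\gamma=s([0,\tau])$ the event $\dist(0,\gamma)>R$ implies $\abs{s(0)}^2+\abs{s(\tau)}^2>2R^2$, so it is negligible. Any finite number of successive increments of $s$ has a bounded joint density. Hence $\Prob(\diam\gamma<2\rho)=O(\rho^N)$ for every $N$, and this event is negligible too.

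\emph{Step 2: test cubes.} Write $\dot s=\mathbf As+\xi$, where $\xi(t)$ is non-degenerate and independent of $s(t)$. Divide $\R^{2d}$ into cubes of side $\rho^2$. A \emph{test cube} is one that meets the set
\[
\{(z,v):\ \abs{z}\le R+1,\ \abs{v-\mathbf Az}\le3aR\}.
\]
Fix $a>0$ so small that, for large $R$, the density of $Z(0)$ is at least $e^{-(1+\epsilon)R^2/2}$ on all test cubes. Since $\rho^{4d}\ge\rho^8$, each test cube has probability at least $q$. In particular there are at most $1/q$ of them.

Put $t_j=j+\frac12$. By summability there is $b\ge1$ such that the covariance of any finite family of the $Z(t_j)$ is at most $b$ times its block diagonal part. Let $N_I$ count the $j\in I$ for which $Z(t_j)$ lies in a given test cube. The decoupling inequality \eqref{eq:CDP} yields
\[
\E e^{-N_I/b}\le\big(1-(1-e^{-1})q\big)^{\abs{I}/b},\qquad\text{hence}\qquad
\Prob\big(N_I\le q\abs{I}/2\big)\le e^{-q\abs{I}/(8b)} .
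\]
The sum over all test cubes and all $I\ni0$ with $\abs{I}\ge w$ is $O(q^{-3}e^{-qw/(16b)})$. This is negligible, because $qw=e^{\epsilon R^2/2}$.

Call $j$ \emph{rough} if $\abs{\dot s(t)-\dot s(t_j)}>aR$ for some $t$ with $\abs{t-t_j}\le\delta$. By Gaussian concentration we can fix $\delta\in(0,\frac12)$ so that this has probability $O(e^{-3R^2})$. By the maximal ergodic inequality, the probability that some $I\ni0$ contains more than $q\abs{I}/4$ rough indices is $O(e^{-3R^2}/q)$, which is negligible. Thus, outside a negligible event, every test cube contains $Z(t_j)$ for at least $q\abs{I}/4$ indices $j\in I$ that are not rough, for all $I\ni0$ with $\abs{I}\ge w$.

\emph{Step 3: a test cube forces a crossing.} Let $\gamma$ be any arc with $\dist(0,\gamma)\le R$ and $\diam\gamma\ge2\rho$. Start at a point $z_1\in\gamma$ with $\abs{z_1}\le R$, and follow $\gamma$ forward or backward to the first point $z_2$ at distance $\rho$. Let $z$ be the midpoint of $z_1$ and $z_2$. If $d=1$ and $Z(t_j)$ lies in the test cube of $(z,\mathbf Az)$, then $s(t_j)\in\gamma$.

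If $d=2$, let $e$ be a unit normal of $z_2-z_1$ with $e\cdot\mathbf Az\ge0$. Choose Cartesian coordinates $(\zeta_1,\zeta_2)$ in which $z_1=(0,0)$, $z_2=(\rho,0)$ and $e=(0,1)$. Suppose that $j$ is not rough and that $Z(t_j)$ lies in the test cube of $(z,\mathbf Az+3aRe)$. For $\abs{t-t_j}\le\delta$ we then have $e\cdot\dot s\ge aR$ and $\abs{\dot s}\le CR$. So for large $R$ this piece of the path contains a graph $\zeta_1=F(\zeta_2)$, $\abs{\zeta_2}\le\rho$, with $\abs{F'}\le C/a$. Since $\abs{s(t_j)-z}\le2\rho^2$, we have $F(0)=\rho/2+O(\rho^2)$. The function $\zeta_1-F(\zeta_2)$ is thus negative at $z_1$ and positive at $z_2$. It is defined on the part of $\gamma$ between these points, so it vanishes there. Hence $s([j,j+1])$ meets $\gamma$.

Outside a negligible event, the ratio in the definition of $W$ is therefore at most $4/q\le w$ if $\abs{I}\ge w$. If $\abs{I}<w$ it is less than $w$, since $j=0$ is always counted. We conclude that $\Prob(W>w)=O(w^{-(1+4\epsilon)/(1+3\epsilon)})$, and so $\E W<\infty$.
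\end{proof}

\section{The Overfitting Threshold in Higher Dimensions}\label{sec:high}
For $d\ge3$ curves do not cross in general. A Lipschitz bound $\Lambda$ still ties together the outputs on two pieces of the path that pass within a distance of about $1/\Lambda$. Two independent pieces of unit duration do so with probability of order $\Lambda^{2-d}$, so each piece has about $T\Lambda^{2-d}$ partners. We prove that this number decides the outcome, without any logarithmic correction. We need two more assumptions.
\begin{itemize}
\item[(A3)] For each compact $M_0\subset M$ and each $\ell$ there is $C$ such that, for $0<t\le\ell$, the law of $(x(0),x(t))$ has on $M_0\times M_0$ a density at most $C(t+\abs{z-z'})^{-d}$ with respect to $\mu\otimes\mu$.
\item[(A4)] The $\beta$-mixing coefficients satisfy $\sum_j\beta(j)<\infty$.
\end{itemize}
Every Gaussian signal satisfies (A3). It satisfies (A4) if, for example, its covariance has compact support.

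\begin{thm}[sharp threshold for $d\ge3$]\label{thm:high}
Let $d\ge3$, assume (A3) and (A4), and let $2\le B<\infty$.
\begin{enumerate}
\item Almost surely, unrestricted SFA has the solutions $\sqrt2\cos(k\pi t/T)$ with $\lambda_k(T)=(k\pi/T)^2$, for all $k\ge1$ and all $T$.
\item If $\Lambda_T^{d-2}/T\to\infty$, then $S_m(T;B,\Lambda_T)\to0$ in probability for every $m$.
\item If $\Lambda_T^{d-2}/T\to0$, then $O_m(T;B,\Lambda_T)\to0$ in probability for every $m$.
\end{enumerate}
\end{thm}
\begin{rmk}
If $\Lambda_T\to\infty$ in Statement~3 and $\cC$ consists of Lipschitz functions, as it may for Gaussian signals, Lemma~\ref{lem:upper} supplies the matching upper bound. A curve of length $T$ leaves gaps of size at least $cT^{-1/(d-1)}$. So SFA remains consistent at resolutions far finer than those at which the recording covers the state space. For $d=3$ it suffices that $\Lambda_T=o(T)$.
\end{rmk}

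For Statement~3 we must show that a sparse graph of near-crossings has no large sets of vertices that avoid each other without a geometric reason. We use a version for kernels of the cut norm estimate of Rudelson and Vershynin \cite{RV07}, and we follow their method of proof.

\begin{lem}[sampling a kernel]\label{lem:sample}
Let $k\in L^2(P\otimes P)$ have $L^2$-norm $\norm{k}_2$ and operator norm $\norm{k}_{\rm op}$. Let $\xi_1,\dots,\xi_N,\xi'_1,\dots,\xi'_N$ be independent with law $P$. Then
\[
\E\Big(\max_{\abs{a_i},\abs{b_j}\le1}\frac1{N^2}\sum_{i,j}a_ib_jk(\xi_i,\xi'_j)-\norm{k}_{\rm op}\Big)_+\ \le\ \frac{4\norm{k}_2}{\sqrt N}.
\]
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Put $G_b=N^{-1}\sum_jb_jk(\cdot,\xi'_j)$. The maximum equals $\max_bN^{-1}\sum_i\abs{G_b(\xi_i)}$. Apply \eqref{eq:sym} conditionally on the $\xi'_j$. It bounds the maximum by $\max_b\int\abs{G_b}\,dP+D_1$, where $D_1\ge0$ and
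\[
\E D_1\le\frac2{N^2}\sum_j\E\Big\lvert\sum_i\sigma_ik(\xi_i,\xi'_j)\Big\rvert\le\frac{2\norm{k}_2}{\sqrt N}.
\]
For a function $a$ with $\abs{a}\le1$ put $G^a=\int a(\xi)k(\xi,\cdot)\,dP(\xi)$. Then $\int\abs{G_b}\,dP\le\sup_aN^{-1}\sum_j\abs{G^a(\xi'_j)}$, and a countable dense set of $a$ suffices. By \eqref{eq:sym} this is at most $\sup_a\int\abs{G^a}\,dP+D_2$, where $D_2\ge0$ and
\[
\E D_2\le\frac2N\,\E\int\Big\lvert\sum_j\sigma_jk(\xi,\xi'_j)\Big\rvert\,dP(\xi)\le\frac{2\norm{k}_2}{\sqrt N}.
\]
Finally $\int\abs{G^a}\,dP\le\norm{k}_{\rm op}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
\emph{Proof of Statement 1.} Fix a compact $M_0$ and $\ell,\delta>0$. Consider the pairs $(t,t')\in[-\ell,\ell]^2$ with $\abs{t-t'}\ge\delta$, $x(t),x(t')\in M_0$ and $\abs{x(t)-x(t')}\le h$. By (A3) their measure has expectation $O(h^d)$. By Fatou's lemma, this measure divided by $h^2$ has lower limit zero almost surely as $h\to0$. A self-intersection would make the lower limit positive for suitable $M_0,\ell,\delta$ from a countable family. So the path is almost surely injective.

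By (A1) the open set $\{t:\dot x(t)\ne0\}$ has full measure almost surely. Let $\cV$ be the space of $C^1$ functions $\eta$ on $\R$ whose derivative has compact support in this set. For $\eta\in\cV$ and a compact interval $J$ there is a constant $\Lambda(\eta,J)$ with
\begin{equation}\label{eq:lip}
\abs{\eta(t)-\eta(t')}\le\Lambda(\eta,J)\,\abs{x(t)-x(t')}\qquad(t,t'\in J).
\end{equation}
Otherwise, by injectivity, violating pairs would accumulate at a single time. Near that time either $x$ is bi-Lipschitz or $\eta$ is constant, which is a contradiction. By McShane's extension theorem every $\eta\in\cV$ is an output on $[0,T]$. As $\cV$ is dense in $H^1(0,T)$, unrestricted SFA is the Neumann problem on $[0,T]$.

\medskip
\emph{Proof of Statement 2.} We may assume that $\Lambda_T$ is finite. Fix integers $\ell$ and $r$, and put $h=4/\Lambda_T$. The elements of $\cV$ with support in $(0,\ell)$ are dense in $H_0^1(0,\ell)$. Approximate $\sqrt2\sin(2\pi it/\ell)$, $i=1,\dots,m$, by such elements of mean zero, and orthonormalize. This gives almost surely $\eta_1,\dots,\eta_m\in\cV$, supported in $(0,\ell)$, of mean zero and orthonormal for $dt/\ell$, with
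\[
\abs{\eta_i}\le\frac32,\qquad\sum_i\frac1\ell\int_0^\ell\dot\eta_i^2\,dt\le\frac{C_m}{\ell^2}.
\]
Let $J=[-r,\ell+r]$. Call the window $[0,\ell]$ \emph{good} if
\begin{itemize}
\item[(i)] such $\eta_i$ exist with $\Lambda(\eta_i,J)\le\frac38\Lambda_T$, and
\item[(ii)] $\dist\big(x(t),x([0,\ell])\big)\ge h$ for all $t\in[-T,T]\setminus J$.
\end{itemize}
In that case \eqref{eq:lip} holds for each $\eta_i$ on $[-T,T]$ with constant $\frac38\Lambda_T$.

The probability of (i) tends to one. For (ii), let $\gamma$ be a curve of length at most $\ell_0$ in a compact set $M_0$, and let $E$ be its $2h$-neighborhood in $M$. For small $h$ this lies in a fixed compact set and $\mu(E)\le Ch^{d-1}$. A piece of unit duration that comes within $h$ of $\gamma$ either stays in $E$ or travels a distance $h$ inside $E$. Since $K$ is locally bounded,
\[
\Prob\big(\dist(x([0,1]),\gamma)<h\big)\ \le\ \frac1h\,\E\int_0^1(1+\abs{\dot x})\one_E(x)\,dt\ \le\ Ch^{d-2}.
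\]
Apply this to $\gamma=x([0,\ell])$ and to a unit piece at time distance $j\ge r$. Their dependence adds at most $\beta(j)$ to the probability. The restrictions on $\gamma$ hold with probability close to one if $M_0$ and $\ell_0$ are large. Since $Th^{d-2}\to0$,
\[
\limsup_T\ \Prob\big([0,\ell]\text{ is not good}\big)\le2\sum_{j\ge r}\beta(j).
\]

Divide $[0,T]$ into windows of duration $\ell$ and a remainder, and define good windows by shifting. Let $\theta$ be the fraction of $[0,T]$ covered by good windows. By Markov's inequality, $\theta\ge9/16$ with probability arbitrarily close to one if first $r$ and then $T$ is large. Let $y_i$ be $\theta^{-1/2}$ times the sum of the $\eta_i$ of all good windows. Then $1,y_1,\dots,y_m$ are orthonormal, $\abs{y_i}\le2$, and the total energy is at most $C_m/\ell^2$. Any two times involve at most two summands, so $\abs{y_i(t)-y_i(t')}\le\Lambda_T\abs{x(t)-x(t')}$. Extension to $M$ and truncation at $\pm2$ give an admissible tuple. As $\ell$ is arbitrary, the statement follows.

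\medskip
\emph{Proof of Statement 3.} Choose negative powers of two $h=h_T\to0$ and numbers $L=L_T\to\infty$ such that, with $N=\lceil T/L\rceil$,
\[
\Lambda_Th\to0,\qquad Nh^{d-2}\to\infty .
\]

\emph{Step 1: a kernel that detects near-crossings.} Fix $\tau\in(0,1]$ and an open coordinate cube $U$ with compact closure in its chart. For a negative power of two $\rho$, divide $U$ into $\rho^{-d}$ congruent open subcubes $A$. Let $\Pi_\rho$ be the orthogonal projection of $L^2(U,\mu)$ onto the functions that are constant on each subcube. Define
\[
\cR\colon L^2(U,\mu)\to L^2(P),\qquad\cR u(\gamma)=\frac1\tau\int_0^\tau u(\gamma(t))\,dt,
\]
with $u=0$ outside $U$. The operator $\cR\Pi_\rho\cR^*$ has the kernel
\[
k_\rho(\gamma,\gamma')=\sum_A\frac{\cR\one_A(\gamma)\,\cR\one_A(\gamma')}{\mu(A)} .
\]
It is bounded, non-negative and lower semicontinuous. It vanishes unless both paths visit a common subcube during $[0,\tau]$.

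Integrating (A3) over $t$ shows that $\cR^*\cR$ has a kernel bounded by $C\abs{z-z'}^{1-d}$. This singularity is integrable, so $\cR^*\cR$ and $\cR$ are compact. As $\Pi_\rho$ increases strongly to the identity, we get for $h\le\rho$
\begin{equation}\label{eq:op}
\norm{k_\rho-k_h}_{\rm op}\ \le\ \omega(\rho):=\norm{\cR(1-\Pi_\rho)\cR^*}_{\rm op},\qquad\omega(\rho)\to0\quad(\rho\to0).
\end{equation}
For subcubes of scale $h$ we have $\mu(A)\asymp h^d$, and the kernel bound gives $\E[\cR\one_A\,\cR\one_{A'}]\le Ch^{2d}(h+\dist(A,A'))^{1-d}$. Since $d\ge3$,
\begin{equation}\label{eq:hs}
\norm{k_h}_2^2=\sum_{A,A'}\frac{\big(\E[\cR\one_A\,\cR\one_{A'}]\big)^2}{\mu(A)\mu(A')}
\le C\int_{\R^d}(h+\abs{z})^{2-2d}\,dz\le C'h^{2-d}.
\end{equation}

\emph{Step 2: separation at scale $h$ persists at scale $\rho$.} Write $x_t=x(t+\cdot)$. For $u,u'\in[0,L)$ let
\[
D(u,u')=\max_{I,I'}\ \frac1{N^2}\sum_{i\in I,\,j\in I'}k_\rho(x_{u+iL},x_{u'+jL}).
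\]
The maximum is over all $I,I'\subset\{0,\dots,N-1\}$ with $k_h(x_{u+iL},x_{u'+jL})=0$ on $I\times I'$. Let $D_T$ be the average of $D(u,u')$ over $[0,L)^2$.

Apart from a fraction $2/\sqrt L$ of the pairs, $u$ and $u'$ have distance at least $\sqrt L$ modulo $L$. For such a pair, Berbee's lemma couples the $2N$ pieces of duration $\tau$ with independent copies, each coupling failing with probability at most $\beta(\sqrt L-1)$. Delete the failed indices from $I$ and $I'$. Each deletion lowers the normalized sum by at most $\norm{k_\rho}_\infty/N$. On the remaining pairs $k_\rho=k_\rho-k_h$. So Lemma~\ref{lem:sample}, \eqref{eq:op} and \eqref{eq:hs} give, for fixed $\rho$,
\begin{equation}\label{eq:DT}
\E\big(D_T-\omega(\rho)\big)_+\le\frac{C}{\sqrt{Nh^{d-2}}}
+2\norm{k_\rho}_\infty\Big(\beta(\sqrt L-1)+\frac1{\sqrt L}\Big)\ \longrightarrow\ 0 .
\end{equation}

Cover $M$ by countably many cubes $U$. By \eqref{eq:DT}, every sequence of durations has a subsequence along which almost surely
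\begin{equation}\label{eq:as}
\limsup_TD_T\le\omega(\rho)\qquad\text{for all }U,\text{ all }\rho\text{ and all rational }\tau .
\end{equation}
Fix a typical path with this property. By Lemma~\ref{lem:crit} it remains to show that every limit process $(X,Y)$ of admissible $g^T$ along this subsequence is instantaneous.

\emph{Step 3: passage to the limit.} Fix a component $i$ and rational numbers $c_-<c_+$. Consider the open events
\[
\mathcal A_+=\{Y_i>c_+\text{ on }[0,\tau]\},\qquad\mathcal A_-=\{Y_i<c_-\text{ on }[0,\tau]\}.
\]
Let $\Theta_\pm$ be the set of $t\in[0,T-\tau]$ for which $y^T(t+\cdot)$ lies in $\mathcal A_\pm$. On a subcube of scale $h$ the function $g_i^T$ varies by $O(\Lambda_Th)$, which is eventually less than $c_+-c_-$. Then $k_h(x_t,x_{t'})=0$ on $\Theta_+\times\Theta_-$, and therefore
\[
\frac1{T^2}\int_{\Theta_+}\int_{\Theta_-}k_\rho(x_t,x_{t'})\,dt'\,dt\ \le\ \Big(\frac{NL}{T}\Big)^2D_T .
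\]
Here $NL/T\to1$. Let $\alpha_\pm\colon U\to[0,1]$ be the $\mu$-density of the measure
\[
E\mapsto\frac1\tau\int_0^\tau Q\big(\mathcal A_\pm\cap\{X(t)\in E\}\big)\,dt .
\]
By lower semicontinuity, weak convergence of $Q_T\otimes Q_T$ and \eqref{eq:as},
\[
\av{\Pi_\rho\alpha_+,\alpha_-}=\int_{\mathcal A_+\times\mathcal A_-}k_\rho\,d(Q\otimes Q)\ \le\ \omega(\rho).
\]
Letting $\rho\to0$ gives $\alpha_+\alpha_-=0$ almost everywhere on $U$. By stationarity,
\[
\alpha_+(z)\ge Q\big(Y_i>c_+\text{ on }[-\tau,\tau]\ \big|\ X(0)=z\big),
\]
and likewise for $\alpha_-$. Now let $\tau\to0$. As $Y$ is continuous, we obtain for almost every $z\in M$
\[
Q\big(Y_i(0)>c_+\mid X(0)=z\big)\cdot Q\big(Y_i(0)<c_-\mid X(0)=z\big)=0 .
\]
This holds for all rational $c_-<c_+$. Hence the conditional law of $Y_i(0)$ is a point mass, and the limit process is instantaneous.
\end{proof}

\section*{Summary}
We have compared SFA on one long recording with the ensemble problem, allowing dependent sources and singular coefficients. Under the local conditions (A1) and (A2) the following holds.
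\begin{itemize}
\item For $d\le2$ a bound on the amplitude is the only restriction that consistency requires (Theorem~\ref{thm:plane}).
\item Under the crossing condition no restriction is needed, the ensemble spectrum is discrete, and each eigenvalue of the recording converges (Theorem~\ref{thm:spectrum}). This covers Gaussian signals with summable covariances in open space, and equidistributed geodesics (Theorem~\ref{thm:examples}). Some condition beyond $p$ and $K$ is necessary (Example~\ref{ex:slow}).
\item For $d\ge3$, under (A3) and (A4), unrestricted SFA gives the free responses. For bounded functions, consistency holds below the Lipschitz scale $T^{1/(d-2)}$, and the delta values collapse above it (Theorem~\ref{thm:high}).
\end{itemize}
The free responses and the ensemble theory are thus both correct, in different regimes. All results concern continuous time and noise-free observation. We have not obtained rates of convergence. For $d\ge3$ we have not treated unbounded amplitudes under a Lipschitz bound, nor the critical case in which $\Lambda_T^{d-2}/T$ has a positive finite limit.

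\appendix
\section{Appendix}
\subsection{Details on Gaussian Signals}\label{app:gauss}
A stationary Gaussian process with a spectral density is mixing, so it is ergodic under every non-zero shift. Consider a non-trivial linear combination of the values $s(t_i)$ and $\dot s(t_i)$ at finitely many distinct times. Its variance is $\int a^*Fa\,d\omega$, where $F$ is the spectral density and $a(\omega)$ is a non-zero vector of exponential polynomials. The zeros of $a$ are isolated, so the variance is positive. All these vectors are therefore non-degenerate. With $\dot s=\mathbf As+\xi$ as above we get $K(s)=\Cov\xi+(\mathbf As)(\mathbf As)^\top$, and (A1) follows.

The covariance of $\big(s(0),(s(t)-s(0))/t\big)$ extends continuously to $t=0$ and is positive definite on $[0,\ell]$. So the density of this vector is bounded below on bounded sets, uniformly in $t$. Taking $t=\theta\delta$ with $\theta\in[\frac12,1]$ gives (A2). It also follows that the density of $(s(0),s(t))$ is at most $Ct^{-d}e^{-c\abs{z-z'}^2/t^2}$, which gives (A3).

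The cutoff functions $\chi(s/R)$ have energy $O(R^{-2})$. Hence $C_c^\infty(M)$ is dense in $\cF$, and $\cC$ can be chosen to consist of Lipschitz functions.

\subsection{Details on the Quoted Tools}\label{app:tools}
\emph{Mixing and Berbee's lemma} \cite{B79}. The coefficient $\beta(r)$ is the total variation distance between the joint law of $x|_{(-\infty,0]}$ and $x|_{[r,\infty)}$ and the product of their laws. Finitely many pieces of the path, separated by time gaps of at least $r$, can be coupled with mutually independent copies such that each piece differs from its copy with probability at most $\beta(r)$.

\emph{Gaussian decoupling} \cite[Theorem~1]{CDP15}. Let $Z_1,\dots,Z_N$ be centered, jointly Gaussian vectors whose joint covariance is at most $b$ times its block diagonal part. Then for measurable $F_j\ge0$,
\begin{equation}\label{eq:CDP}
\E\prod_jF_j(Z_j)\le\prod_j\big(\E F_j(Z_j)^b\big)^{1/b}.
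\end{equation}

\emph{Gaussian concentration} \cite[Chapter~3]{LT91}. Let $G$ be a continuous centered Gaussian process on a compact set, with variances at most $v$. Then for each $v'>v$ we have $\Prob(\sup\abs{G}>R)=O(e^{-R^2/(2v')})$.

\emph{Symmetrization and contraction} \cite[Chapters~4 and~6]{LT91}. Let $\mathcal G\ni0$ be a countable class of integrable functions. Let the $\xi_i$ be independent with law $P$, and let the $\sigma_i$ be independent uniform signs. Then
\begin{equation}\label{eq:sym}
\E\sup_{G\in\mathcal G}\Big(\frac1N\sum_i\abs{G(\xi_i)}-\int\abs{G}\,dP\Big)
\le2\,\E\sup_{G\in\mathcal G}\frac1N\sum_i\sigma_iG(\xi_i).
\end{equation}
The supremum on the left is non-negative because $0\in\mathcal G$.
\end{document}
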